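# Fast Rates for Matrix Completion with the Trace Norm: Regularizing, Memorizing, and Constraining

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known distribution-free guarantee for matrix completion with the trace norm is due to Shamir and Shalev-Shwartz (2014). It uses order $t\sqrt n/\epsilon^2$ sampled entries of an $m\times n$ matrix ($m\le n$) to compete, up to $\epsilon$, with all matrices of trace norm at most $t$, and it assumes that the loss or the predictions are bounded. We show that in the same model $\mathcal O(t\sqrt n/\epsilon)$ entries suffice, for every target matrix and every Lipschitz loss, with no boundedness assumption. This is optimal up to a constant. For convex losses it is attained by ordinary trace-norm regularization, with a parameter that does not depend on $t$. In contrast, for $t=\Theta(n)$, any algorithm whose output has trace norm at most $t$ needs order $t\sqrt n/\epsilon^2$ entries, and we determine how the rate improves as this constraint is relaxed.

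**Keywords:** matrix completion, trace-norm regularization, fast rates, improper learning, sample complexity

## 1. Introduction

In matrix completion, a learner sees randomly chosen entries of a matrix and has to predict the others. A standard method is to fit the observations while keeping the trace norm small. Much of its theory assumes that the entries are sampled almost uniformly, although in applications some rows and columns are observed far more often than others.

Shamir and Shalev-Shwartz (2014) gave the first useful guarantee for arbitrary sampling distributions. For a bounded Lipschitz loss, they proved that $s$ observations yield excess risk $\mathcal O(\sqrt{t\sqrt n/s})$ relative to the matrices of trace norm at most $t$. Learning is impossible before $s$ reaches order $t\sqrt n$, and the bound has been regarded as tight. Later extensions, which we survey in Section 8, have the same $1/\sqrt s$ decay.

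In this paper, we show that the optimal excess risk in this model is
$$\Theta\left(\frac{t\sqrt n}{s}\right),$$
the square of the previous bound. The result is fully agnostic: the target need not be close to any matrix of small rank or small trace norm. It requires no smoothness, curvature or boundedness of the loss.

First, we prove that for convex losses the usual regularized estimator already has this rate, with high probability and for all $t$ at once. The reason is that the gradient of the risk at a regularized optimum has small spectral norm, which forces its sampling error to be small as well. For non-convex losses we obtain the same rate by counting each observed entry once and memorizing it.

Second, we show that the way the trace norm is controlled matters. For $t=\Theta(n)$, a learner whose output must have trace norm at most $t$ cannot improve on the old bound. Allowing trace norm $1.01t$ is enough to reach the new one.

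Section 2 fixes the model, and Section 3 recalls the existing bound. Section 4 presents the main result, and Section 5 extends it to non-convex losses and noisy observations. Section 6 proves optimality, and Section 7 studies hard constraints. We review related work in Section 8, give the remaining proofs in Section 9, and list open questions in Section 10.

## 2. Setting

We work in the inductive model of Shamir and Shalev-Shwartz (2014). There is an arbitrary fixed $m\times n$ matrix $X$, where $m\le n$ and $n\ge2$, and an unknown distribution $(p_e)$ over its entries $e=(i,j)$. The sample $S=(e_1,\dots,e_s)$ consists of $s$ independent draws, and each draw $e$ reveals $X_e$. Let $h_e$ be the number of times $e$ is drawn, and let $q_e=sp_e$ be its mean.

Predictions lie in a closed interval $I$ containing $0$, possibly $I=\mathbb R$. The loss $\ell$ is nonnegative, and we assume throughout that each function $f_e(w)=\ell(w,X_e)$ is $l$-Lipschitz on $I$. We call the loss convex if every $f_e$ is convex on $I$. The risk and the empirical risk are
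$$L(W)=\sum_e p_ef_e(W_e),\qquad L_S(W)=\frac1s\sum_e h_ef_e(W_e).$$
We write $\|\cdot\|_{tr}$ for the trace norm and $\|\cdot\|_{sp}$ for its dual, the spectral norm. Let $\mathcal M=I^{m\times n}$ and $\mathcal W_t=\{W\in\mathcal M:\|W\|_{tr}\le t\}$, where $t>0$. The excess risk of $\hat W$ over $\mathcal W_t$ is $L(\hat W)-\min_{W\in\mathcal W_t}L(W)$.

Let $d$ be any upper bound on the row sums and column sums of the matrix $(\min\{1,q_e\})$. Up to a constant, these sums are the expected numbers of distinct observed entries in each row and column. **The choice $d=n$ is valid for every distribution.** For $\delta\in(0,1)$, define
$$\kappa=\sqrt d+\log(2n/\delta),\qquad \rho=C_0\,\frac{l\kappa}{s},$$
where $C_0\ge1$ is a universal constant fixed in Subsection 9.1. The letters $C,c$ denote positive universal constants that may change from line to line.

## 3. Existing Sample Complexity Bounds for the Trace Norm

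Our starting point is the following result.

**Theorem 1 (Shamir and Shalev-Shwartz, 2014, Theorem 2)** *Let $I=\mathbb R$, and suppose the loss is bounded by $b$. On every sample, the Rademacher complexity of the loss class of $\mathcal W_t$ is at most $C\sqrt{lbt\sqrt n/s}$.*

The minimizer of $L_S$ over $\mathcal W_t$ therefore has expected excess risk of at most this order. Their Theorems 3 and 4 give the same rate when boundedness comes from a transfer function or from the interval $I$.

As a bound on the Rademacher complexity, Theorem 1 cannot be improved. The class $\mathcal W_t$ realizes every sign pattern on about $t\sqrt n$ entries, and a sample spread evenly over these entries attains the bound. The usual routes to faster rates are also unavailable, since the optimal risk can be large and the loss need not have any curvature.

However, Rademacher complexity gives independent signs to repeated draws of one entry, whereas in the model these draws reveal the same value. For a frequently drawn entry, the only uncertainty concerns its probability. We will show that a small amount of regularization absorbs this uncertainty.

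## 4. Results for Convex Losses

Consider the standard regularized estimator
$$\hat W\in\operatorname*{argmin}_{W\in\mathcal M}\;L_S(W)+\lambda\|W\|_{tr}.\tag{1}$$
Our main result is the following.

**Theorem 2** *Suppose the loss is convex and $\lambda\ge64\rho$. With probability at least $1-\delta$, every solution of Equation (1) satisfies*
$$L(\hat W)\le\min_{W\in\mathcal M}\big\{L(W)+2\lambda\|W\|_{tr}\big\}.$$
*In particular, take $d=n$ and $\lambda=64\rho$. For every $X$ and every distribution, with probability at least $1-\delta$, simultaneously for all $t$,*
$$L(\hat W)-\min_{W\in\mathcal W_t}L(W)\le C\,\frac{l\,t\,\big(\sqrt n+\log(1/\delta)\big)}{s}.$$

The theorem covers the absolute, hinge and logistic losses with $I=\mathbb R$, and the squared loss with bounded $I$ and bounded targets. The central case is $m=n$ and $t=\Theta(n)$, the scale of constant-rank matrices with bounded entries. There the sample complexity drops from $n^{3/2}/\epsilon^2$ to $n^{3/2}/\epsilon$.

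Smaller values of $d$ give better bounds. If the row and column marginals are uniform, we may take $d=s/m$. For $t=\sqrt{mn}$ the leading term is then $l\sqrt{n/s}$, the familiar rate for uniform sampling (Srebro and Shraibman, 2005).

Theorem 2 follows from a one-sided uniform bound, which takes the place of Theorem 1 in the analysis.

**Theorem 3** *Suppose the loss is convex. Fix $\mu\ge0$, $\eta\in(0,1]$, and a minimizer $W^*$ of $L(W)+\mu\|W\|_{tr}$ over $\mathcal M$. With probability at least $1-\delta$, all $W\in\mathcal M$ satisfy*
$$L(W)-L(W^*)\le(1+\eta)\big(L_S(W)-L_S(W^*)\big)+\Big(\frac\rho\eta+2\eta\mu\Big)\|W-W^*\|_{tr}.$$

The factor $1+\eta$ multiplies a difference of empirical risks. This is why $L(W)$ has coefficient exactly one in Theorem 2. The proofs are in Subsections 9.1 and 9.2.

## 5. Results for General Losses and Noisy Observations

Theorem 1 does not assume convexity. To improve it in that generality, we change the estimator slightly. Let
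$$\bar W\in\operatorname*{argmin}_{W\in\mathcal W_t}\sum_{e:\,h_e\ge1}f_e(W_e),\tag{2}$$
so that repeated observations are counted once. On unobserved entries, set $\hat W_e=\bar W_e$. On an observed entry, let $\hat W_e\in I$ be any value whose loss is at most $\min\{f_e(w):w\in I,\ |w|\le t\}$. For the usual regression losses, this means copying $X_e$.

**Theorem 4** *For any $l$-Lipschitz loss, with probability at least $1-\delta$, this estimator satisfies*
$$L(\hat W)-\min_{W\in\mathcal W_t}L(W)\le Ct\rho.$$

A Lipschitz transfer function can be absorbed into the loss. Theorem 4 therefore gives the fast rate in all three inductive settings of Shamir and Shalev-Shwartz (2014).

Since $X$ is arbitrary, our model already allows noise that is fixed once for each entry. One may also let the noise be redrawn at every observation. Suppose that a draw of $e$ reveals a fresh random value $Y\in[X_e-\nu,X_e+\nu]$, whose law may depend on $e$. Define $L$ and $L_S$ using the losses $\ell(W_e,Y)$.

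**Theorem 5** *In this model, suppose $\ell$ is convex in its first argument and $l$-Lipschitz in each argument. Let $d=n$ and $\lambda\ge64\rho$. With probability at least $1-2\delta$, every solution of Equation (1) satisfies*
$$L(\hat W)\le\min_{W\in\mathcal M}\big\{L(W)+2\lambda\|W\|_{tr}\big\}+C\,\frac{l\nu\rho}{\lambda}.$$

Taking $\lambda=64\rho+\sqrt{l\nu\rho/t}$ gives excess risk $\mathcal O(t\rho+\sqrt{l\nu t\rho})$ over $\mathcal W_t$. The slow term is that of Theorem 1, with the range $b$ of the loss replaced by the noise level $l\nu$. From here on, we return to the model of Section 2.

## 6. Lower Bounds

The rate in Theorems 2 and 4 is optimal even when $X\in\mathcal W_t$. To show this, we rescale the shattering construction of Hazan et al. (2012) and Shamir and Shalev-Shwartz (2014).

**Theorem 6** *Consider the absolute loss with $I=\mathbb R$. Let $1\le k\le d\le n$ be integers with $k<m$, and let $s\ge\max\{2,kd\}$. There is a distribution, for which the row and column sums of $(\min\{1,q_e\})$ are at most $d+1$, with the following property. For every algorithm, there is $X\in\mathcal W_t$ with entries in $\{0,\pm t/(k\sqrt d)\}$ such that*
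$$\Pr\Big(L(\hat W)\ge\frac{t\sqrt d}{16s}\Big)\ge\frac1{15}.$$

**Proof** Fill a $k\times d$ block of $X$ with independent uniform signs multiplied by $\beta=t/(k\sqrt d)$, and put zeros elsewhere. Then $\|X\|_{tr}\le\sqrt k\|X\|_F=t$. Give each entry of the block probability $1/s$, and place the remaining mass on one entry outside it.

An entry of the block is unobserved with probability $(1-1/s)^s\ge1/4$. Given this, the prediction errs by at least $\beta$ with probability at least $1/2$. The number $N\le kd$ of block entries with error at least $\beta$ thus has mean at least $kd/8$, so $\Pr(N\ge kd/16)\ge1/15$. Since $L(\hat W)\ge N\beta/s$, some choice of the signs proves the claim. ■

With $d=n$ and $t=k\sqrt n$, the target has entries in $\{0,\pm1\}$, and the bound applies to every $s\ge t\sqrt n$.

The dependence on $\delta$ is also necessary. Let $X$ have one nonzero entry, equal to $\pm t$, whose probability is $p=\log(1/(3\delta))/(2s)\in(0,1/2]$. This entry is missed with probability at least $\exp(-2ps)=3\delta$. For one of the two signs, the risk is therefore at least $tp$ with probability greater than $\delta$.

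## 7. Should the Trace-Norm Bound be Enforced?

The estimators above may leave the class $\mathcal W_t$ with which they compete. We now ask how much of this freedom is needed.

**Theorem 7** *Suppose the loss is convex, and let $\gamma\in[0,1]$. With probability at least $1-\delta$, every minimizer $\hat W$ of $L_S$ over $\mathcal W_{(1+\gamma)t}$ satisfies*
$$L(\hat W)-\min_{W\in\mathcal W_t}L(W)\le4t\rho+\min\Big\{\frac{36\,t\rho}{\gamma},\ 9\sqrt{L(0)\,t\rho}\Big\}.$$

Here and below, $1/0=\infty$. For $\gamma=0$ we recover the rate of Theorem 1, with the risk of the zero matrix in place of a uniform bound on the loss. Any constant $\gamma>0$ gives the fast rate. The next theorem shows that this trade-off is unavoidable when $t=\Theta(n)$.

**Theorem 8** *Let $k$ be a sufficiently large power of two, $m=n=2k^2$ and $t=n/2$. There is $X\in\{0,\pm1\}^{n\times n}$ such that the following holds for the absolute loss, any $I\supseteq[-1,1]$, any $s\ge n^{3/2}$ and any $\gamma\in[0,1/32]$. For every algorithm whose output always has trace norm at most $(1+\gamma)t$, there is a distribution such that*
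$$\mathbb E\,L(\hat W)-\min_{W\in\mathcal W_t}L(W)\ge c\min\bigg\{\frac{t\sqrt n}{\gamma s},\ \sqrt{\frac{t\sqrt n}{s}}\bigg\}.$$

Integrating Theorem 7 over $\delta$ gives a matching upper bound. The matrix $X$ in Theorem 8 may be known to the algorithm, whose only difficulty is to decide where to spend its trace-norm budget.

Shamir and Shalev-Shwartz (2014, Section 6) remark that VC arguments rule out errors below $\sqrt{t\sqrt n/s}$. Such arguments use labels that are redrawn at each observation. For a fixed matrix, Theorem 2 shows that the remark does not apply to general algorithms, while Theorem 8 establishes it, at $t=n/2$, for algorithms confined to $\mathcal W_t$.

## 8. Related Work

The bound of Theorem 1 has been extended to side information (Ledent et al., 2021) and to Schatten quasi-norms (Ledent and Alves, 2024). Hazan et al. (2012) obtained an online analogue, from which Moridomi et al. (2017) removed a logarithmic factor. Weighted trace norms give better dependence on $n$, for a different comparison class (Foygel et al., 2011). None of these guarantees decays faster than $1/\sqrt s$.

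Faster rates are known under further assumptions. Klopp (2014) and Alquier et al. (2019) assume a low-rank optimum, lower bounds on the sampling probabilities, and the squared loss or a Bernstein condition. The optimistic rates of Srebro et al. (2010) need a smooth loss and a small optimal risk.

When no entry is repeated, Shamir and Shalev-Shwartz (2014, Theorem 6) bound the Rademacher complexity by $\mathcal O(lt\sqrt n/s)$. Their resulting transductive guarantee has an additional $b/\sqrt s$ term. Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012) give online algorithms for sequences without repetition. Skipping repeated entries and applying online-to-batch conversion offers another route to a fast rate, in expectation and for convex losses. We have not seen this noted, and it gives no information about Equation (1).

Closest in spirit is the work of Ben-David and Urner (2014) and Bousquet and Zhivotovskiy (2021) on binary classification. They show that for classes of finite combinatorial diameter, deterministic labels allow fast agnostic rates which proper learners may fail to attain. The memorization step in Theorem 4 comes from this line of work. Theorem 2 needs no such step.

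Several of our tools are borrowed. Treating frequent and rare entries separately is the idea behind Theorem 1. Splitting the excess loss into a linear part and a nonnegative part, and bounding the latter from one side only, follows Mendelson (2015). The factor $1+\eta$ plays the role of the offset in Liang et al. (2015). Conditioning on random variances appears in Bandeira and van Handel (2016).

## 9. Proofs

Dividing the loss and the regularization parameters by $l$, we assume $l=1$. We write $[Z]_u=(\mathbb E|Z|^u)^{1/u}$. By Markov's inequality, $|Z|\le3[Z]_u$ with probability at least $1-\exp(-u)$. The letters $\sigma$ and $g$ denote independent uniform signs and independent standard Gaussians. By Jensen's inequality, replacing $\sigma$ by $\sqrt{\pi/2}\,g$ cannot decrease the expectation of a convex function. Let $\mathbf 1_e$ be the matrix with a one at $e$ and zeros elsewhere.

Replacing $\delta$ by $\delta/(Cn^2)$ changes $\kappa$ by at most a constant factor. We use this without comment in union bounds. We rely on two published results.

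**Theorem 9 (Bandeira and van Handel, 2016, Theorem 3.1)** *Let $(V_e)$ be a fixed nonnegative matrix with at most $n$ rows and columns. Let $R_1$ be its largest row or column sum and $R_2$ its largest entry. Then*
$$\mathbb E\|(g_e\sqrt{V_e})\|_{sp}\le C\big(\sqrt{R_1}+\sqrt{R_2\log(2n)}\big).$$

**Theorem 10 (Ledoux and Talagrand, 1991, Theorem 4.12)** *Let $\varphi_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\varphi_i(0)=0$, let $K\subset\mathbb R^N$ be bounded, and let $u\ge1$. Then*
$$\Big[\sup_{x\in K}\Big|\sum_i\sigma_i\varphi_i(x_i)\Big|\Big]_u\le2\Big[\sup_{x\in K}\Big|\sum_i\sigma_ix_i\Big|\Big]_u.$$

We will need Theorem 9 with random variances.

**Lemma 11** *Let $(V_e)$ be a nonnegative random matrix with at most $n$ rows and columns, independent of $g$. Suppose that $\mathbb E\exp(\sum_{e\in J}V_e)\le\exp(\sum_{e\in J}v_e)$ for every set $J$ of entries. Let $\bar v$ be the largest row or column sum of $(v_e)$, and $v_*$ its largest entry. Then for $u\ge\log(2n)$,*
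$$\big[\|(g_e\sqrt{V_e})\|_{sp}\big]_u\le C\big(\sqrt{\bar v}+\sqrt{v_*u}+u\big).$$

**Proof** Given $V$, the norm is a $\sqrt{R_2}$-Lipschitz function of $g$. Theorem 9 and Gaussian concentration bound its conditional $L_u$ norm by $C(\sqrt{R_1}+\sqrt{uR_2})$. Markov's inequality and a union bound give
$$\Pr(R_1>\bar v+x)\le2n\exp(-x),\qquad\Pr(R_2>v_*+x)\le n^2\exp(-x).$$
Hence $[R_1]_u\le\bar v+Cu$ and $[R_2]_u\le v_*+Cu$, and the claim follows. ■

### 9.1 Proof of Theorem 3

We split the excess loss at each entry into a linear part and a nonnegative remainder. Lemma 12 chooses the slopes, Lemma 13 controls the linear parts, and Lemma 14 controls the remainders. Only convexity and the Lipschitz property of the functions $f_e$ are used.

**Lemma 12** *Under the assumptions of Theorem 3, there are $a_e\in[-1,1]$ such that, with $A=(p_ea_e)$:*

1. *$f_e(w)\ge f_e(W^*_e)+a_e(w-W^*_e)$ for all $w\in I$, whenever $p_e>0$;*
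2. *every row and column of $A$ has Euclidean norm at most $\mu$;*
3. *$\langle A,W-W^*\rangle\ge-\mu\|W-W^*\|_{tr}$ for all $W\in\mathcal M$.*

**Proof** The trace norm is finite everywhere, so the subdifferential sum rule applies at $W^*$. It gives a matrix $G$ with $\|G\|_{sp}\le\mu$ and $L(W)\ge L(W^*)+\langle G,W-W^*\rangle$ on $\mathcal M$. Fix $e$, and call $x$ feasible if $W^*_e+x\in I$. Varying only this entry gives
$$G_ex\le p_e\big(f_e(W^*_e+x)-f_e(W^*_e)\big)\quad\text{for feasible }x.$$
Let $A_e$ be the projection of $G_e$ onto $[-p_e,p_e]$. We claim that
$$G_ex\le A_ex\le p_e\big(f_e(W^*_e+x)-f_e(W^*_e)\big)\quad\text{for feasible }x.\tag{3}$$
This is clear if $|G_e|\le p_e$. If $G_e>p_e$, the Lipschitz property rules out any feasible $x>0$. For $x\le0$ we have $G_ex\le A_ex=-p_e|x|$, and the Lipschitz property gives Equation (3). The case $G_e<-p_e$ is symmetric.

Set $a_e=A_e/p_e$, or $a_e=0$ if $p_e=0$. Items 1 and 3 follow from Equation (3). Item 2 holds because $|A_e|\le|G_e|$ and $\|G\|_{sp}\le\mu$. ■

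**Lemma 13** *Suppose $|a_e|\le1$, and every row and column of $(q_ea_e)$ has Euclidean norm at most $M$. With probability at least $1-\delta$,*
$$\big\|\big((h_e-q_e)a_e\big)\big\|_{sp}\le C\big(\kappa+\sqrt{M\kappa}\big).$$

**Proof** Let $u=\log(2n/\delta)$. The matrix is the centered version of $\sum_{\alpha=1}^sa_{e_\alpha}\mathbf 1_{e_\alpha}$. By symmetrization and Gaussian comparison, the $L_u$ norm of its spectral norm is at most $C[\|\sum_\alpha g_\alpha a_{e_\alpha}\mathbf 1_{e_\alpha}\|_{sp}]_u$. The last matrix has the law of $(g_e\sqrt{V_e})$ with $V_e=h_ea_e^2$. For every $J$,
$$\mathbb E\exp\Big(\sum_{e\in J}V_e\Big)=\Big(1+\sum_{e\in J}p_e\big(\exp(a_e^2)-1\big)\Big)^s\le\exp\Big(\sum_{e\in J}2q_ea_e^2\Big).$$
So Lemma 11 applies with $v_e=2q_ea_e^2\le2M$.

In any row or column, the entries with $q_e\le1$ contribute at most $d$ to $\sum q_ea_e^2$. There are at most $d$ other entries, and by Cauchy–Schwarz they contribute at most $\sum q_e|a_e|\le M\sqrt d$. Thus $\bar v\le2(d+M\sqrt d)$. Lemma 11 and Markov's inequality complete the proof. ■

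For the next lemma, call a family of functions $z_e:\{0,1,\dots\}\to\mathbb R$ *admissible* if they are all nonincreasing or all nondecreasing, and the variables $\zeta_e=z_e(N_e)$, with $N_e\sim\mathrm{Poisson}(q_e)$, satisfy:

- $\mathbb E\zeta_e\le0$;
- if $q_e\le1$, then $|\zeta_e|\le1$ and $\mathbb E\zeta_e^2\le2q_e$;
- if $q_e>1$, then $\Pr(|\zeta_e|>1+x)\le\exp(-x)$ for all $x\ge0$.

**Lemma 14** *Let $(z_e)$ be admissible. Let $D_e$ be nonnegative $1$-Lipschitz functions on intervals containing $0$, with $D_e(0)=0$.*

*(a) For fixed $r>0$, with probability at least $1-\delta$, we have $\sum_ez_e(h_e)D_e(\Delta_e)\le C\kappa r$ for all $\Delta$ with $\|\Delta\|_{tr}\le r$.*

*(b) If the $D_e$ are convex, then with probability at least $1-\delta$, we have $\sum_ez_e(h_e)D_e(\Delta_e)\le C\kappa\|\Delta\|_{tr}$ for all $\Delta$.*

**Proof** Extend $D_e$ to $\mathbb R$ by $x\mapsto\inf_y\{D_e(y)+|x-y|\}$. This preserves all the assumptions.

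We first reduce to independent counts by a standard argument (Mitzenmacher and Upfal, 2005, Chapter 5). Since $D_e\ge0$, each failure event is monotone in the counts. Extend $S$ to an infinite i.i.d. sequence and keep its first $N$ terms, where $N\sim\mathrm{Poisson}(s)$ is independent of the sequence. The resulting counts $N_e$ are independent Poisson variables. Both $\Pr(N\le s)$ and $\Pr(N\ge s)$ are at least $1/2$, so the failure probability for $(h_e)$ is at most twice that for $(N_e)$. We may therefore replace $z_e(h_e)$ by the independent variables $\zeta_e$.

(a) Let $u=\log(2n/\delta)$, and define
$$\Phi(y)=\sup_{\|\Delta\|_{tr}\le r}\sum_ey_eD_e(\Delta_e).$$
This function is nonnegative, convex, subadditive and coordinatewise nondecreasing. Hence
$$[\Phi(\zeta)]_u\le[\Phi(\zeta-\mathbb E\zeta)]_u\le2\big[\Phi\big((\sigma_e|\zeta_e|)\big)\big]_u\le4r\big[\|(\sigma_e|\zeta_e|)\|_{sp}\big]_u.\tag{4}$$
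The second step is symmetrization. The third applies Theorem 10, given $\zeta$, to the coordinates $|\zeta_e|\Delta_e$ and the functions $x\mapsto|\zeta_e|D_e(x/|\zeta_e|)$, omitting entries with $\zeta_e=0$, and then uses duality.

Write $Z\preceq Z'$ if $\mathbb EF(Z)\le\mathbb EF(Z')$ for every convex $F$. We construct independent $V_e$ with $\sigma_e|\zeta_e|\preceq4g_e\sqrt{V_e}$. If $q_e\le1$, take $V_e=\zeta_e^2$, for which $\mathbb E\exp(V_e)\le1+2\mathbb EV_e\le\exp(4q_e)$. If $q_e>1$, let $\omega,\omega'$ be independent standard exponentials. Then
$$\sigma_e|\zeta_e|\preceq\sigma_e(1+\omega)\preceq\sigma_e(\omega'+\omega)\preceq2\sigma_e\omega.$$
The first step uses the tail bound and the fact that $F(x)+F(-x)$ is nondecreasing for $x\ge0$. The other two use Jensen's inequality. The variables $2\sigma_e\omega$ and $4g_e\sqrt{\omega/2}$ have the same law, since both have characteristic function $1/(1+4x^2)$. So we take $V_e=\omega/2$, for which $\mathbb E\exp(V_e)=2$.

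Replace the entries on the right of Equation (4) one at a time, and apply Lemma 11 with $v_e=4\min\{1,q_e\}$. This gives $[\Phi(\zeta)]_u\le C\kappa r$, and Markov's inequality proves (a).

(b) We show that polynomially many radii represent all radii. Put $D_{e,r}(x)=D_e(rx)/r$ and
$$\Psi(r)=\sum_e\big(D_{e,r}(1)+D_{e,r}(-1)\big)\in[0,2mn].$$
For $r'>r$ and $x\in[0,1]$, monotonicity of the derivative $D_e'$ gives
$$0\le D_{e,r'}(x)-D_{e,r}(x)=\int_0^x\big(D_e'(r'y)-D_e'(ry)\big)\,dy\le D_{e,r'}(1)-D_{e,r}(1).$$
The same holds on $[-1,0]$, with $-1$ in place of $1$. Therefore, for all $r,r'>0$,
$$\sum_e\sup_{|x|\le1}|D_{e,r'}(x)-D_{e,r}(x)|\le|\Psi(r')-\Psi(r)|.\tag{5}$$

Choose one representative radius for each value taken by $\lfloor\Psi\rfloor$. There are at most $2mn+1$ of them. By a union bound, with probability at least $1-\delta$, we have $\max_e|\zeta_e|\le C\kappa$, and (a) holds with radius $1$ for the functions $D_{e,r'}$ of every representative $r'$.

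Given $\Delta\ne0$, let $r=\|\Delta\|_{tr}$ and let $r'$ be its representative. The entries of $\Delta/r$ lie in $[-1,1]$, so Equation (5) yields
$$\frac1r\sum_e\zeta_eD_e(\Delta_e)\le\sum_e\zeta_eD_{e,r'}(\Delta_e/r)+\max_e|\zeta_e|\le C\kappa.\qquad■$$

We can now prove Theorem 3. Take $a_e$ from Lemma 12, and let
$$D_e(x)=\tfrac12\big(f_e(W^*_e+x)-f_e(W^*_e)-a_ex\big),$$
with $D_e=0$ if $p_e=0$. These functions satisfy the assumptions of Lemma 14(b). Writing $\Delta=W-W^*$, we have the identity
$$\begin{aligned}&s\Big(L(W)-L(W^*)-(1+\eta)\big(L_S(W)-L_S(W^*)\big)\Big)\\&\quad=2\sum_e\big(q_e-(1+\eta)h_e\big)D_e(\Delta_e)+(1+\eta)\sum_e(q_e-h_e)a_e\Delta_e-\eta s\langle A,\Delta\rangle.\end{aligned}\tag{6}$$

For the first sum, let $\xi_e(h)=\frac\eta2(q_e-(1+\eta)h)$ and $z_e=\chi\circ\xi_e$, where $\chi(y)=y$ for $y\ge0$ and $\chi(y)=\exp(y)-1$ for $y<0$. The function $\chi$ is increasing, and
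$$\max\{y,-1\}\le\chi(y)\le\exp(y)-1,\qquad|\chi(y)|\le|y|.$$
We check that $(z_e)$ is admissible. With $y=\eta(1+\eta)/2\le\eta$,
$$\log\mathbb E\exp(\xi_e(N_e))=q_e\Big(\frac\eta2+\exp(-y)-1\Big)\le q_e\Big(\frac\eta2-y+\frac{y^2}2\Big)\le0.$$
This gives $\mathbb E\zeta_e\le0$ and, by Markov's inequality, the tail condition. If $q_e\le1$, then $\xi_e\le1/2$, so $|\zeta_e|\le1$. In that case we also have $\mathbb E\zeta_e^2\le\mathbb E\,\xi_e(N_e)^2\le(4q_e+q_e^2)/4\le2q_e$.

Since $\xi_e\le z_e$ and $D_e\ge0$, Lemma 14(b) bounds the first term of Equation (6) by $C(\kappa/\eta)\|\Delta\|_{tr}$. Lemma 13 with $M=s\mu$ bounds the second by $C(\kappa+\sqrt{s\mu\kappa})\|\Delta\|_{tr}$. We apply both lemmas with confidence $\delta/2$. By Lemma 12, the third term is at most $\eta s\mu\|\Delta\|_{tr}$.

Finally, $C\sqrt{s\mu\kappa}\le\eta s\mu+C^2\kappa/(4\eta)$. So the total is at most $(C_0\kappa/\eta+2\eta s\mu)\|\Delta\|_{tr}$ for a universal $C_0$. Dividing by $s$ proves the theorem. ■

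### 9.2 Proofs of Theorems 2 and 7

For Theorem 2, apply Theorem 3 with $\mu=2\lambda$ and $\eta=1/16$. A minimizer $W^*$ exists because the objective is continuous and coercive. We have $\rho/\eta+2\eta\mu\le\lambda/2$, and Equation (1) gives $L_S(\hat W)-L_S(W^*)\le\lambda(\|W^*\|_{tr}-\|\hat W\|_{tr})$. Therefore
$$L(\hat W)-L(W^*)\le\frac{17\lambda}{16}\big(\|W^*\|_{tr}-\|\hat W\|_{tr}\big)+\frac\lambda2\big(\|W^*\|_{tr}+\|\hat W\|_{tr}\big)\le2\lambda\|W^*\|_{tr}.\tag{7}$$
Since $W^*$ minimizes $L(W)+2\lambda\|W\|_{tr}$, the theorem follows. ■

For Theorem 7, let $T=(1+\gamma)t\le2t$, and let $W^*$ minimize $L$ over $\mathcal W_T$. The zero matrix satisfies the norm constraint strictly. By Lagrange duality, there is $\mu\ge0$ such that $W^*$ minimizes $L+\mu\|\cdot\|_{tr}$ over $\mathcal M$ and $\mu\|W^*\|_{tr}=\mu T$. It follows that $\mu T\le L(0)$, and that $L(W^*)\le L(U)-\mu\gamma t$ for every $U\in\mathcal W_t$.

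Apply Theorem 3 with $\eta=\min\{1,\sqrt{\rho/(2\mu)}\}$, for which $\rho/\eta+2\eta\mu\le\rho+3\sqrt{\rho\mu}$. Since $L_S(\hat W)\le L_S(W^*)$ and $\|\hat W-W^*\|_{tr}\le2T$,
$$L(\hat W)-L(U)\le2T\rho+6T\sqrt{\rho\mu}-\mu\gamma t.$$
Maximizing over $\mu$ bounds the last two terms by $9T^2\rho/(\gamma t)\le36t\rho/\gamma$. Using $\mu T\le L(0)$ instead bounds them by $6\sqrt{L(0)T\rho}\le9\sqrt{L(0)t\rho}$. ■

### 9.3 Proof of Theorem 4

Let $W^*$ minimize $L$ over $\mathcal W_t$. Write $o_e=\mathbb 1\{h_e\ge1\}$ and $\phi_e=f_e(\bar W_e)-f_e(W^*_e)$, and let $\phi_e^+,\phi_e^-\ge0$ be the positive and negative parts of $\phi_e$.

On an observed entry, $f_e(\hat W_e)-f_e(W^*_e)\le\min\{0,\phi_e\}=-\phi_e^-$. Also, Equation (2) gives $\sum_eo_e\phi_e\le0$. Thus
$$\begin{aligned}s\big(L(\hat W)-L(W^*)\big)&\le\sum_eq_e(1-o_e)\phi_e-\sum_eq_eo_e\phi_e^--\sum_eo_e\phi_e\\&=\sum_e\big(q_e(1-o_e)-o_e\big)\phi_e^++\sum_e(o_e-q_e)\phi_e^-\\&\le\sum_ez_e(h_e)\phi_e^++\sum_ez'_e(h_e)\phi_e^-,\end{aligned}$$
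where $z_e(0)=q_e$, $z_e(h)=-1$ for $h\ge1$, and $z'_e(h)=\mathbb 1\{h\ge1\}-\min\{1,q_e\}$.

Both families are admissible. They are monotone, and under Poisson counts their means are
$$(1+q_e)\exp(-q_e)-1\le0\qquad\text{and}\qquad1-\exp(-q_e)-\min\{1,q_e\}\le0.$$
For $q_e\le1$, both are bounded by $1$ in absolute value and have second moment at most $q_e+q_e^2\le2q_e$. For $q_e>1$, we have $|z'_e|\le1$, while $|z_e(N_e)|>1+x$ requires $N_e=0$ and $q_e>1+x$. This has probability at most $\exp(-x)$.

Each $\phi_e^\pm$ is a fixed nonnegative $1$-Lipschitz function of $\bar W_e-W^*_e$ that vanishes at zero. Applying Lemma 14(a) to each sum, with $r=2t$ and confidence $\delta/2$, completes the proof. ■

### 9.4 Proof of Theorem 5

We may assume $\nu>0$. Let $f_e(w)=\mathbb E[\ell(w,Y)\mid e]$ and $\bar L_S(W)=\frac1s\sum_eh_ef_e(W_e)$. These $f_e$ are convex and $1$-Lipschitz, so Theorem 3 holds with $\bar L_S$ in place of $L_S$. Let $W^*$ minimize $L+2\lambda\|\cdot\|_{tr}$ over $\mathcal M$. It remains to control $R=\bar L_S-L_S$. Condition on $e_1,\dots,e_s$, and set
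$$\Xi(r)=\sup\big\{s\big(R(W)-R(W^*)\big):W\in\mathcal M,\ \|W-W^*\|_{tr}\le r\big\}.$$

As in the proof of Theorem 1 by Shamir and Shalev-Shwartz (2014), we split the entries at a threshold $\theta>0$. By symmetrization and Theorems 10 and 9, the entries with $h_e\le\theta$ contribute to $\mathbb E\,\Xi(r)$ at most
$$4r\,\mathbb E\Big\|\sum_{\alpha:\,h_{e_\alpha}\le\theta}\sigma_\alpha\mathbf 1_{e_\alpha}\Big\|_{sp}\le Cr\sqrt{\theta n}.$$
For an entry with $h_e>\theta$, let $F_e$ and $\hat F_e$ be the true and empirical distribution functions of its labels. Integration by parts gives
$$\mathbb E\sup_w\Big|\sum_{\alpha:\,e_\alpha=e}\big(f_e(w)-\ell(w,Y_\alpha)\big)\Big|\le h_e\int_{X_e-\nu}^{X_e+\nu}\mathbb E|\hat F_e(y)-F_e(y)|\,dy\le\nu\sqrt{h_e}.$$
These entries together contribute at most $2\nu s/\sqrt\theta$. Taking $\theta=\nu s/(r\sqrt n)$ gives $\mathbb E\,\Xi(r)\le C\sqrt{\nu rs\sqrt n}$.

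Changing one label changes $\Xi(r)$ by at most $\min\{4\nu,2r\}\le\sqrt{8\nu r}$. By McDiarmid's inequality, there is a universal $C_1$ such that
$$\Xi(r)\le C_1\sqrt{\nu rs(\sqrt n+x)}$$
with probability at least $1-\exp(-x)$. Apply this for all integers $j\ge0$, with
$$r_j=2^jr_0,\qquad r_0=\frac{64C_1^2\nu\kappa}{s\lambda^2},\qquad x_j=\log(2^{j+1}/\delta).$$
Since $\sqrt n+x_j\le2^j\kappa$, with probability at least $1-\delta$ we have $\Xi(r_j)\le s\lambda r_j/8$ for all $j$. On this event,
$$R(W)-R(W^*)\le\frac\lambda4\|W-W^*\|_{tr}+\frac{\lambda r_0}8\qquad\text{for all }W\in\mathcal M.$$

Now repeat the derivation of Equation (7). The coefficient $\lambda/2$ becomes $49\lambda/64$, and there is an additional term of at most $\lambda r_0/4\le C\nu\rho/\lambda$. Since $49/64\le17/16$ and $49/64+17/16\le2$, the theorem follows. ■

### 9.5 Proof of Theorem 8

We construct a problem whose optimal solutions form a large face of the trace-norm ball. A small perturbation of the distribution then favors a part of that face which the learner cannot locate.

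**The target.** Take a $k\times k$ Hadamard matrix, repeat each column $k$ times consecutively, and divide by $k$. The resulting $k\times k^2$ matrix $H$ satisfies $HH^\top=\mathrm{Id}$. The matrix $\Pi=H^\top H$ is the projection that averages within each group of $k$ coordinates. Let
$$Q=\begin{pmatrix}H\\ \mathrm{Id}-\Pi\end{pmatrix},\qquad\Lambda=\sum_e|Q_e|=k^2+2k^2(1-1/k).$$
Then $Q^\top Q=\mathrm{Id}$ and $t=k^2\le\Lambda\le3t$. Matrices of this shape are padded with zeros to size $n\times n$. Let $X$ be the entrywise sign of $Q$, with $\operatorname{sign}(0)=0$.

**The distributions.** In each row $i$ of $H$, pair the entries in columns $2j-1$ and $2j$, which are equal. Give each pair an independent uniform sign $\sigma_{ij}$, and define
$$B_{i,2j-1}=\sigma_{ij}H_{i,2j-1},\qquad B_{i,2j}=-\sigma_{ij}H_{i,2j}.$$
Then $BH^\top=0$ and $\|B\|_F^2=k$. For a small universal constant $c_1\le1/16$, put
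$$\varepsilon=\max\big\{8\gamma,\sqrt{c_1k^3/s}\big\}\le\frac14,\qquad\beta=\frac{c_1k^3}{s\varepsilon^2}\le1,\qquad Q^\sigma=\begin{pmatrix}H+\varepsilon B\\ \mathrm{Id}-\Pi\end{pmatrix}.$$
The matrix $Q^\sigma$ has the same signs as $Q$, and $\sum_e|Q^\sigma_e|=\Lambda$. Set $p_e=\beta|Q^\sigma_e|/\Lambda$, and place the remaining mass $1-\beta$ on the entry $(n,n)$, where $X$ is zero. Since $|w-x|\ge1-xw$ for $x=\pm1$,
$$L(W)\ge\beta-\frac\beta\Lambda\langle Q^\sigma,W\rangle.\tag{8}$$
Equality holds if all entries of $W$ lie in $[-1,1]$ and $W_{n,n}=0$.

**A good matrix.** Let
$$W^\sigma=\frac k2\,Q(H+B)^\top(H+B)=\frac k2\begin{pmatrix}H+B\\ B^\top(H+B)\end{pmatrix}.$$
Its entries lie in $[-1,1]$, because those of $H$ and $B$ are $\pm1/k$. Since $Q$ is an isometry,
$$\|W^\sigma\|_{tr}=\langle Q,W^\sigma\rangle=\frac k2\|H+B\|_F^2=t.$$
So $W^\sigma\in\mathcal W_t$, and
$$\langle Q^\sigma,W^\sigma\rangle=t+\frac{\varepsilon k}2\|B\|_F^2=t(1+\varepsilon/2).\tag{9}$$

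**The learner.** Let $\bar B=\mathbb E[B\mid S]$. Given $S$, the output is independent of $\sigma$, so duality gives
$$\mathbb E\langle Q^\sigma,\hat W\rangle\le(1+\gamma)\,t\,\big(1+\varepsilon\,\mathbb E\|\bar B\|_{sp}\big).\tag{10}$$
We claim that $\mathbb E\|\bar B\|_{sp}\le1/8$.

Each pair has total probability $2\beta/(k\Lambda)\le2\beta/k^3$, whatever $\sigma$ is. Consider a pair that is drawn $h$ times, and let $y$ be the count of its first entry minus that of its second. The posterior mean of its sign is $\bar\sigma=\tanh(y\operatorname{artanh}\varepsilon)$. Given the totals $h$ of all pairs, these posterior means are independent and symmetric. Using $\operatorname{artanh}\varepsilon\le2\varepsilon$ and $\mathbb E[y^2\mid h]\le h+\varepsilon^2h^2$,
$$\mathbb E[\bar\sigma^2\mid h]\le\min\{1,\,4\varepsilon^2(h+\varepsilon^2h^2)\}\le8\varepsilon^2h.$$
Hence $\mathbb E[\exp(\bar\sigma^2)\mid h]\le\exp(16\varepsilon^2h)$. The total count of a set $J$ of pairs is binomial, and $16\varepsilon^2\le1$. Therefore
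$$\mathbb E\exp\Big(\sum_{(i,j)\in J}\bar\sigma_{ij}^2\Big)\le\exp\Big(32\varepsilon^2s\cdot\frac{2\beta}{k^3}|J|\Big)=\exp(64c_1|J|).$$

The even columns of $\bar B$ are the negatives of the odd ones. The $k\times(k^2/2)$ matrix of odd columns has entries of magnitude $|\bar\sigma_{ij}|/k$, and given these magnitudes its signs are independent and uniform. Gaussian comparison and Lemma 11, with $V_{ij}=\bar\sigma_{ij}^2$, $v_{ij}=64c_1$ and $u=\log(2n)$, give
$$\mathbb E\|\bar B\|_{sp}\le C\Big(\sqrt{c_1}+\frac{\log k}k\Big).$$
This is at most $1/8$ when $c_1$ is small enough and $k$ is large enough.

Combining Equations (8), (9) and (10), we obtain
$$\mathbb E\big[L(\hat W)-L(W^\sigma)\big]\ge\frac{\beta t}\Lambda\Big(1+\frac\varepsilon2-(1+\gamma)\Big(1+\frac\varepsilon8\Big)\Big)\ge\frac\beta3\Big(\frac\varepsilon4-\gamma\Big)\ge\frac{\beta\varepsilon}{24}=\frac{c_1k^3}{24s\varepsilon}.$$
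The same bound holds for some fixed $\sigma$. Substituting the value of $\varepsilon$ and $k^3=t\sqrt{n/2}$ proves the theorem. ■

## 10. Discussion

We have shown that the distribution-free excess risk of trace-norm matrix completion is of order $t\sqrt n/s$, for any fixed target and without boundedness assumptions. For convex losses, the standard regularized estimator attains this rate. A $1/\sqrt s$ term enters our bounds only when labels are redrawn at each observation, or when the learner is confined to its comparison class.

Two questions remain open. The first is whether Equation (1) attains the fast rate for non-convex losses, such as those arising from a sigmoid transfer function, without the modifications of Section 5. The second concerns the squared loss with $I=\mathbb R$, which is not Lipschitz. Theorem 2 applies once the entries are constrained to a bounded interval during training, and we do not know whether clipping them afterwards is enough.
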